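\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Fork}{\mathsf{Fork}}
\newcommand{\Caught}{\mathsf{Caught}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\negl}{negl}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\bits}{bits}

\title{Non-Interactive Rational Arguments for $\mathsf{P}$ from LWE,\\ with Nearly Optimal Utility Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Rational proofs use payments to obtain correct answers from a server, even when the client is too weak to read its own input. A protocol has \emph{utility gap} $\gamma$ if a wrong answer costs the server at least $1/\gamma$ of the budget. Known protocols for general computation with short messages and a sublinear verifier need interaction or a secret verification key.

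We remove both requirements. Assuming learning with errors (LWE) and a common reference string, we give every language in $\mathsf{P}$ a publicly verifiable, one-message rational argument, secure against polynomial-size provers. For security parameter $\lambda$, the message length and verification time are $\poly(\lambda)$, and the randomized verifier reads a single bit of the $n$-bit input. The utility gap is $n^{3/2}\poly(\lambda)$ if the input is chosen before the reference string, and $n^2\poly(\lambda)$ if it may be chosen afterwards.

We also prove unconditional lower bounds for parity. Among publicly verifiable one-message arguments of length $\poly(\lambda)$, the exponent $3/2$ is optimal for verifiers that read $\poly(\lambda)$ bits, and the exponent $2$ is optimal for verifiers that read one bit. With a single-use secret key, LWE gives utility gap $n$. Thus public verification provably increases the budget.
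\end{abstract}

\section{Introduction}\label{sec:intro}

A client who buys computation from a server wants to trust the result without repeating the work. Classical proof systems let it avoid the computation, but not the input. A verifier that skips most of its input will rarely notice that the server has changed one bit of it.

Rational proofs, introduced by Azar and Micali~\cite{AM12,AM13}, get around this limit. The verifier pays the prover, and the payment is designed so that a wrong answer lowers its expected value. Such a verifier can learn the exact answer in sublinear time.

Chen, McCauley and Singh~\cite{CMS18} ask two things of a usable rational protocol: it should be very cheap to run, and the penalty for lying should be large. Their logarithmic-time protocols have an inverse-polynomial penalty and use long messages or a second prover. Their one-message protocols can have a constant penalty, but the verifier reads the whole input and a proof of polynomial length.

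This paper studies the cheapest form of delegation. One prover posts one short message, and anyone can compute the payment from that message and one input bit. We show that, under LWE, this suffices for all of $\mathsf P$, and we determine how large the penalty can be.

\paragraph{\bf Non-Interactive Protocols.}
Azar and Micali's protocol for counting~\cite{AM12,AM13} already has one message. For general computation we must bound the power of the prover. Otherwise we could decide the language by enumerating messages and coins, in space comparable to the verifier's running time. Rational proofs against efficient provers are called \emph{rational arguments}~\cite{GHRV14}.

Rational arguments for $\mathsf P$ with sublinear verification are known, but they rely on a secret key~\cite{GHRV16} or on interaction~\cite{CGG24}. Neither suits a public payer such as a smart contract. Campanelli and Datta~\cite{CD24} take up the open problem of non-interactive rational protocols. They show that the usual tool, the Fiat--Shamir transform, destroys the guarantee of representative protocols.

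\paragraph{\bf Utility Gap.}
With payments in $[0,1]$, a protocol has utility gap $\gamma$ if a lie costs at least $1/\gamma$. Smaller is better: $\gamma$ is the budget needed to make lying cost one unit. It is therefore not enough to know that the gap is polynomial. We look for the right exponent.

\subsection{Results and Contributions}

Throughout, $n$ is the input length and $\lambda$ is the security parameter. We write $\poly(\lambda)$ for a polynomial whose degree is an absolute constant. One may take $\lambda=n^{\varepsilon}$ for any constant $\varepsilon>0$. All protocols use a common reference string. The input is \emph{static} if it is chosen before that string, and \emph{adaptive} if the prover may choose it afterwards. The verifier tosses its coins after the message is fixed, which is unavoidable for public verification (Remark~\ref{rem:coins}).

\paragraph{\bf Public one-message arguments for $\mathsf P$.}
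Assuming LWE, every language in $\mathsf P$ has a publicly verifiable one-message rational argument whose verifier runs in time $\poly(\lambda)$ and reads one input bit (Theorem~\ref{thm:public}). The honest prover runs in polynomial time. The utility gap is
\begin{itemize}[leftmargin=*]
\item $n^{3/2}\poly(\lambda)$ for static inputs, and
\item $n^{2}\poly(\lambda)$ for adaptive inputs.
\end{itemize}
These exponents do not depend on the running time of the delegated computation. Nobody has to preprocess the input for the verifier.

The construction rests on a hash function that is linear \emph{over the integers}, with coefficients in $\{-1,0,1\}$. Each coordinate of the hash of the input is then a sum of $n$ bounded terms, so a scoring rule can elicit it. Once the hash is right, a cryptographic argument forces the right answer.

\paragraph{\bf Matching lower bounds.}
Consider a publicly verifiable one-message argument for parity with a $C$-bit message and $q$ input queries. With no hardness assumption, and no limit on the reference string, we prove that its gap is
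\begin{itemize}[leftmargin=*]
\item $\Omega(n^{3/2}/\sqrt{q^3C})$ for static inputs (Theorem~\ref{thm:static}), and
\item $\Omega(n^2/(C+\log n))$ for adaptive inputs when $q=1$ (Theorem~\ref{thm:adaptive}).
\end{itemize}
For $q=1$ our protocols match both bounds up to $\poly(\lambda)$ factors, at every message length between $\poly(\lambda)$ and $n$. We do not know whether the adaptive bound extends to verifiers that read several bits.

\paragraph{\bf The cost of public verification.}
Assuming LWE, a verifier with a single-use secret key achieves gap $n$ for all of $\mathsf P$, with one query and adaptive inputs. For one query this is optimal up to a factor $1+o(1)$ (Theorem~\ref{thm:secret}). So for short messages and one-query verifiers, the optimal exponent is $1$ with a secret key, $3/2$ for public verification of static inputs, and $2$ for public verification of adaptive inputs.

\subsection{Additional Related Work}

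The closest work is that of Guo, Hub\'a\v{c}ek, Rosen and Vald~\cite{GHRV16}. They elicit the low-degree extension of the input by a rational protocol and hand it to a classical delegation scheme. Campanelli, Ganesh and Gennaro~\cite{CGG24} make this approach practical. We follow the same plan. However, an evaluation of the low-degree extension pins down the input only if the prover cannot predict the evaluation point. We replace it by a linear map that stays binding when it is public.

The parts of our construction are known. The scoring rule is Brier's~\cite{Brier}, as in~\cite{AM12}. The linear hash is the generalized hash tree of Papamanthou, Shi, Tamassia and Yi~\cite{PSTY13}, to which we add random signs. The argument for a hashed computation follows Choudhuri, Jain and Jin~\cite{CJJ21}. Kalai, Lombardi, Vaikuntanathan and Wichs~\cite{KLVW23} extend such arguments to general hash functions, and the analysis of our secret-key protocol is close to their partial-input soundness. In these schemes, obtaining a trusted hash takes a pass over the input.

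Arguments of proximity~\cite{KR15} also have sublinear verifiers, but they only reject inputs that are far from the language. Multi-prover rational proofs were introduced in~\cite{CMS16}. Campanelli and Gennaro~\cite{CG15} study provers who weigh payment against the cost of computing; like~\cite{CMS18}, we measure payment only.

Our static lower bound uses Chatterjee's method of exchangeable pairs~\cite{Cha07}. The adaptive one tilts the input distribution along a gradient, an idea familiar from mean-field approximation~\cite{CD16}.

\section{Preliminaries}\label{sec:prelim}

Inputs are strings $x\in\{-1,1\}^n$, and $x^i$ is $x$ with its $i$th bit flipped. The length $n=n(\lambda)\ge\lambda$ is bounded by an arbitrary polynomial in $\lambda$. An adversary is \emph{efficient} if it is a family of randomized circuits of size polynomial in $n$. We write $\negl$ for a negligible function of $\lambda$. Inequalities are claimed for all large $\lambda$.

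A \emph{one-message protocol} for a language $L$ consists of three algorithms, each running in time polynomial in $n$.
\begin{itemize}[leftmargin=*]
\item The setup receives $\lambda$ and $n$. It outputs a reference string $\crs$ and a key $\sk$.
\item The honest prover receives $\crs$ and $x$. It outputs a message $m(x)\in\{0,1\}^C$ whose first bit, the \emph{answer bit}, is $1$ if and only if $x\in L$.
\item The verifier receives $\crs$, $\sk$ and a message $m\in\{0,1\}^C$. It tosses coins, makes at most $q$ possibly adaptive queries to $x$, and outputs a payment in $[0,1]$.
\end{itemize}
The protocol is \emph{public} if $\sk$ is empty. We take the honest prover to be deterministic. This costs no generality in our lower bounds, since its coins can be appended to $\crs$.

\subsection{Utility Gap for Efficient Provers}

Fix the output of the setup, and let $u_m(x)$ be the expected payment for message $m$ on input $x$. Define
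\[
\loss(x,m)=u_{m(x)}(x)-u_m(x).
\]
A message is \emph{wrong} for $x$ if its answer bit differs from that of $m(x)$. The next definition combines the utility gap of~\cite{CMS16,CMS18} with the bounded provers of~\cite{GHRV14}.

\begin{definition}\label{def:gap}
Let $\gamma$ be polynomially bounded. A one-message protocol is a \emph{rational argument with adaptive utility gap $\gamma$} if every efficient adversary that receives $\crs$ and outputs $(x,m)$ satisfies
\[
\E[\loss(x,m)]\ \ge\ \frac{\Pr[m\text{ is wrong for }x]}{\gamma}-\negl .
\]
It has \emph{static utility gap $\gamma$} if this holds for all efficient adversaries that choose $x$ before receiving $\crs$.
\end{definition}

In particular, no efficient deviation gains more than a negligible amount.

\subsection{Cryptographic Tools}\label{sec:tools}

We assume that LWE~\cite{Regev} is hard for polynomial-size circuits, for every polynomial modulus-to-noise ratio. We use only the following three consequences. All parameters in them are polynomially bounded, and honest openings and proofs are computable in polynomial time and always accepted.

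\paragraph{\bf Short integer solutions~\cite{Ajtai,Regev}.}
For every bound $N$ there is a polynomially bounded prime $p$ with the following property. Let $k=\lambda\lceil\log_2p\rceil$, and let $A\in\Z_p^{\lambda\times2k}$ be uniform. An efficient adversary finds a nonzero $e\in\Z^{2k}$ with $\|e\|_\infty\le2N$ and $Ae\equiv0\pmod p$ only with negligible probability.

\paragraph{\bf Somewhere-extractable hashing~\cite{HW15,CJJ21}.}
A sequence of $T$ blocks of $\ell$ bits can be hashed to a value $v$, and $v$ can be opened at any position. The key is generated for an index $t\in[T]$, together with a trapdoor that extracts a block from any $v$. Keys for different indices are computationally indistinguishable. An efficient adversary opens position $t$ to anything other than the extracted block only with negligible probability. Key generation, extraction and checking an opening take time $(\lambda\ell\log T)^{O(1)}$, which also bounds the lengths of hash values and openings.

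\paragraph{\bf Batch arguments~\cite{CJJ21}.}
For a circuit $F$ of size at most $s$, one message proves that for every $t\in[T]$ there is a $w$ with $F(t,w)=1$. The key is generated for an index $t$, together with a trapdoor, and keys for different indices are computationally indistinguishable. If an efficient adversary, given the key, outputs $F$ and an accepted proof, then the trapdoor extracts a $w$ with $F(t,w)=1$, except with negligible probability. Verification is public. Key generation and verification take time $(\lambda s\log T)^{O(1)}$, which also bounds the proof length.

\section{Public Verification with One Message}\label{sec:public}

We now prove the main theorem. The parameter $K$ trades communication for utility gap, and $K=1$ gives the result stated in the introduction.

\begin{theorem}\label{thm:public}
Assume LWE. Let $L\in\mathsf P$ and $1\le K\le n$. Then $L$ has public one-message rational arguments with
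\begin{enumerate}
\item static utility gap $\poly(\lambda)\cdot n^{3/2}/\sqrt K$, and
\item adaptive utility gap $\poly(\lambda)\cdot n^2/K$.
\end{enumerate}
In both, the setup takes time $\poly(\lambda)$, the message length and verification time are $K\poly(\lambda)$, and the verifier reads at most one input bit.
\end{theorem}

Let $M$ be a one-tape Turing machine for $L$ with alphabet $\{-1,0,1\}$, where $0$ is the blank. It starts with $x$ in cells $1,\dots,n$, halts within $T\ge n$ steps, and idles afterwards. Let $N=2^d$ be the least power of two with $N\ge2T$, so that a tape is a vector $y\in\{-1,0,1\}^N$.

We first describe the hash of a tape. Apart from the signs and part~(b), the next lemma is from~\cite{PSTY13}.

\begin{lemma}\label{lem:hash}
Assume LWE. There are $k=\poly(\lambda)$ and a random key of length $\poly(\lambda)$ that defines vectors $a_1,\dots,a_N\in\{-1,0,1\}^k$, each computable in time $\poly(\lambda)$, such that $H(y)=\sum_jy_ja_j\in\Z^k$ has the following properties.
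\begin{enumerate}[label=(\alph*)]
\item $H(y)$ can be efficiently opened at any cell $j$ to $y_j$, and an opening is checked in time $\poly(\lambda)$. An efficient adversary, given the key, outputs $y$, $j$ and an accepted opening of $H(y)$ at $j$ to a symbol $c\ne y_j$ only with negligible probability.
\item For each fixed $y$ with at most $b$ nonzero cells, $\|H(y)\|_\infty\le3\sqrt{\lambda b}$ except with probability $k4^{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p$ and $k$ from Section~\ref{sec:tools}. The key consists of uniform matrices $A_0,A_1\in\Z_p^{\lambda\times k}$ and a seed for $2\lambda$-wise independent uniform signs $r_1,\dots,r_N$. Let $\bits:\Z_p^\lambda\to\{0,1\}^k$ be binary expansion, and let $G$ be the matrix with $G\bits(z)=z$. For a bit string $w$, define $\alpha(w)\in\{0,1\}^k$ by
\[
\alpha(\text{empty string})=e_1,\qquad \alpha(\beta w)=\bits(A_\beta\,\alpha(w)\bmod p)\quad(\beta\in\{0,1\}),
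\]
where $e_1$ is the first unit vector. Identify the cells with the leaves $\{0,1\}^d$ of a binary tree, and put $a_j=r_j\alpha(j)$.

Label each node $v$ of the tree by the integer vector
\[
h_v=\sum_{w\in\{0,1\}^{d-|v|}}y_{vw}\,r_{vw}\,\alpha(w).
\]
The root has label $H(y)$, leaf $j$ has label $y_jr_je_1$, and all entries lie in $[-N,N]$. Since $G\alpha(\beta w)\equiv A_\beta\alpha(w)$, every internal node satisfies
\begin{equation}\label{eq:tree}
Gh_v\equiv A_0h_{v0}+A_1h_{v1}\pmod p.
\end{equation}

An opening at $j$ to $c$ lists labels for both children of each internal node on the path to $j$. It is accepted if all entries are integers in $[-N,N]$, if (\ref{eq:tree}) holds along the path with the given hash at the root, and if leaf $j$ has label $cr_je_1$.

Suppose an opening of $H(y)$ to $c\ne y_j$ is accepted. Its labels agree with the true ones at the root and differ at the leaf. Let $v$ be the last node on the path where they agree. Subtracting the two copies of (\ref{eq:tree}) at $v$ gives a nonzero $e$ with $\|e\|_\infty\le2N$ and $[A_0\,|\,A_1]e\equiv0$. This proves (a).

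For (b), fix $A_0$ and $A_1$. A coordinate of $H(y)$ is a signed sum of at most $b$ of the $r_j$. Its $2\lambda$th moment is the same as for independent signs, and so is at most $(2\lambda b)^\lambda$. By Markov's inequality its absolute value exceeds $3\sqrt{\lambda b}$ with probability at most $(2/9)^\lambda\le4^{-\lambda}$. A union bound over the coordinates finishes the proof. \qed
\end{proof}

Next we need a short argument for a long sequence of steps. A \emph{step circuit} $\Gamma(t,\sigma,\sigma',w)$ tests whether the witness $w$ justifies moving from state $\sigma$ to state $\sigma'$ at time $t$. A \emph{run} is a sequence $\sigma_0,\dots,\sigma_T$ with an accepted witness for every step. The following lemma is the hybrid argument of~\cite{CJJ21}. We prove it in the quantitative form that Section~\ref{sec:secret} requires.

\begin{lemma}\label{lem:chain}
Assume LWE. For step circuits of size at most $s$ and $T$ steps, there are a key generator $\Gen$ and a public test $\Chk(\Gamma,\sigma_0,\sigma^*,\pi)$, both running in time $(\lambda s\log T)^{O(1)}$. A run from $\sigma_0$ to $\sigma^*$ can be turned into an accepted proof $\pi$ in polynomial time.

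Moreover, there are generators $\Gen_1,\dots,\Gen_T$ that also output trapdoors, and whose keys are indistinguishable from those of $\Gen$, with the following property. Let an efficient adversary, given a key, output $\Gamma$, $\sigma_0,\dots,\sigma_T$, $\sigma^*$ and $\pi$. Define two events.
\begin{itemize}[leftmargin=*]
\item $\Bad$: $\Chk(\Gamma,\sigma_0,\sigma^*,\pi)$ accepts and $\sigma^*\ne\sigma_T$.
\item $\Fork_t$: $\Bad$ holds, and the trapdoor of $\Gen_t$ extracts from $\pi$ a pair $(\sigma',w)$ with $\sigma'\ne\sigma_t$ and $\Gamma(t,\sigma_{t-1},\sigma',w)=1$.
\end{itemize}
Then $\Pr_{\Gen}[\Bad]\le\sum_{t=1}^T\Pr_{\Gen_t}[\Fork_t]+\negl$.
\end{lemma}

\begin{proof}
A key consists of two somewhere-extractable hash keys, numbered $0$ and $1$, and a batch-argument key. The prover hashes the states at times $1,\dots,T$ under both hash keys and sends the values $v_0,v_1$. It also sends a batch argument that for each $t$ there are $\sigma,\sigma',w$ and openings such that
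\begin{itemize}[leftmargin=*]
\item $\Gamma(t,\sigma,\sigma',w)=1$;
\item $v_{t\bmod2}$ opens at $t$ to $\sigma'$, and $\sigma'=\sigma^*$ if $t=T$;
\item $v_{(t-1)\bmod2}$ opens at $t-1$ to $\sigma$ if $t>1$, and $\sigma=\sigma_0$ if $t=1$.
\end{itemize}
$\Chk$ verifies this batch argument. The generator $\Gen_t$ uses index $t$ for the batch argument and for hash key $t\bmod2$, and index $\max(t-1,1)$ for the other hash key. $\Gen$ is $\Gen_1$ with the trapdoors discarded. Write $\Pr_t$ for probability under $\Gen_t$.

Let $E_t$ be the event that $\Bad$ holds and the block extracted from $v_{t\bmod2}$ is not $\sigma_t$. Let $E_0$ be empty. Testing $E_t$ needs only the trapdoor of hash key $t\bmod2$, and that key has index $t$ under both $\Gen_t$ and $\Gen_{t+1}$. The other two keys hide their indices, so $|\Pr_t[E_t]-\Pr_{t+1}[E_t]|\le\negl$.

Under $\Gen_t$, suppose that $E_t$ holds and $E_{t-1}$ does not. Except with negligible probability, the batch argument yields a valid witness $(\sigma,\sigma',w)$ whose openings agree with the extracted blocks. Then $\sigma=\sigma_{t-1}$ and $\sigma'\ne\sigma_t$, so $\Fork_t$ holds. With $\Pr_0[E_0]=0$, this gives
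\[
\Pr\nolimits_t[\Fork_t]\ \ge\ \Pr\nolimits_t[E_t]-\Pr\nolimits_{t-1}[E_{t-1}]-\negl .
\]
At $t=T$ a valid witness has $\sigma'=\sigma^*$, and hence
\[
\Pr\nolimits_T[E_T]\ \ge\ \Pr\nolimits_T[\Bad]-\negl\ \ge\ \Pr\nolimits_{\Gen}[\Bad]-\negl.
\]
Security holds against non-uniform adversaries, so one negligible function serves for all $t$. Summing over $t$ proves the lemma. \qed
\end{proof}

We apply Lemma~\ref{lem:chain} to $M$. A state consists of a control state, a head position $j$ and a hash $h\in[-N,N]^k$. We encode it so that its first bit is $1$ exactly when the control state is accepting. A witness is a symbol $c$ and an opening of $h$ at $j$ to $c$. The step circuit $\Gamma_M$ checks the opening, and checks that $\sigma'$ results from the move of $M$ on reading $c$. If that move writes $c'$, the new hash must be $h+(c'-c)a_j$. This circuit can be built from the hash key in time $\poly(\lambda)$.

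The computation of $M$ on $x$ defines the \emph{true run} $\sigma_0,\dots,\sigma_T$. The first bit of $\sigma_T$ is the correct answer.

\begin{lemma}\label{lem:sound}
Assume LWE. An efficient adversary, given the keys of Lemmas~\ref{lem:hash} and~\ref{lem:chain}, outputs $x$, $\sigma^*\ne\sigma_T$ and $\pi$ such that $\Chk(\Gamma_M,\sigma_0,\sigma^*,\pi)$ accepts only with negligible probability. Here $\sigma_0,\dots,\sigma_T$ is the true run on $x$.
\end{lemma}

\begin{proof}
The true run is efficiently computable from $x$, so Lemma~\ref{lem:chain} applies to it. The state after a step is determined by the previous state and the symbol read. Thus on $\Fork_t$ the extracted witness opens the hash of the true tape at time $t-1$ to a false symbol. By Lemma~\ref{lem:hash}(a) this has negligible probability. \qed
\end{proof}

It remains to make the prover report the hash in $\sigma_0$. Let $y$ be the initial tape and let $b=\lceil n/K\rceil$. Split the first $Kb\le2n$ cells into consecutive blocks $B_1,\dots,B_K$ of size $b$, and let
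\[
h^*_\kappa=\sum_{j\in B_\kappa}y_ja_j,\qquad\text{so that}\qquad H(y)=h^*_1+\dots+h^*_K .
\]
The protocol appears in Figure~\ref{fig:public}. It has a range parameter $\rho$. We set $\rho=\min(b,\lceil3\sqrt{\lambda b}\,\rceil)$ for static inputs and $\rho=b$ for adaptive inputs.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
The reference string consists of the keys of Lemmas~\ref{lem:hash} and~\ref{lem:chain}.
\begin{enumerate}[leftmargin=*]
\item The prover sends $(\sigma^*,h_1,\dots,h_K,\pi)$. The honest prover sends $\sigma^*=\sigma_T$, $h_\kappa=h^*_\kappa$, and a proof $\pi$ for the true run.
\item\label{step:check} The verifier checks that each $h_\kappa$ is an integer vector in $[-\rho,\rho]^k$. It forms the start state $\hat\sigma_0$ with hash $\sum_\kappa h_\kappa$, and runs $\Chk(\Gamma_M,\hat\sigma_0,\sigma^*,\pi)$. If either test fails, it pays $0$.
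\item Otherwise it picks $j\in[Kb]$ and $\ell\in[k]$ uniformly. It reads $y_j$, which is $x_j$ if $j\le n$ and $0$ otherwise. With $j\in B_\kappa$ and $z=h_\kappa[\ell]$, it pays
\[
\frac16\left(4+\frac{2z\,y_j\,a_j[\ell]}{\rho}-\frac{z^2}{b\rho}\right).
\]
\end{enumerate}
\end{minipage}}
\caption{A public one-message rational argument for $L\in\mathsf P$.}
\label{fig:public}
\end{figure}

\begin{proof}[of Theorem~\ref{thm:public}]
The costs are as claimed, and the payment lies in $[0,1]$ because $|z|\le\rho\le b$.\footnote{With fair coins, $j$ and $\ell$ can be sampled with error $2^{-\lambda}$, which Definition~\ref{def:gap} absorbs.} Put $\gamma=6kKb\rho\le12kn\rho$. For the two choices of $\rho$, this gives the two bounds in the theorem.

The mean of $y_ja_j[\ell]$ over $j\in B_\kappa$ is $h^*_\kappa[\ell]/b$. Completing the square, a message that passes Step~\ref{step:check} has expected payment
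\begin{equation}\label{eq:brier}
\frac23+\frac1\gamma\sum_{\kappa=1}^K\Bigl(\|h^*_\kappa\|_2^2-\|h_\kappa-h^*_\kappa\|_2^2\Bigr).
\end{equation}

The honest message passes Step~\ref{step:check} whenever every $\|h^*_\kappa\|_\infty$ is at most $\rho$. For $\rho=b$ this always holds. For a static input it fails with negligible probability, by Lemma~\ref{lem:hash}(b). Suppose that it holds, and consider the adversary's message.

\smallskip\noindent{\bf Case 1.} The message fails Step~\ref{step:check}. Its loss is at least $2/3\ge1/\gamma$.

\noindent{\bf Case 2.} It passes, and $h_\kappa\ne h^*_\kappa$ for some $\kappa$. Both are integer vectors, so by (\ref{eq:brier}) its loss is at least $1/\gamma$.

\noindent{\bf Case 3.} It passes, and $h_\kappa=h^*_\kappa$ for all $\kappa$. Its loss is $0$, and $\hat\sigma_0=\sigma_0$. A wrong answer bit means that $\sigma^*\ne\sigma_T$. By Lemma~\ref{lem:sound}, the probability of being in this case with a wrong answer is negligible.

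\smallskip
So, except with negligible probability, the loss is nonnegative, and is at least $1/\gamma$ if the message is wrong. The loss is never below $-1$, and taking expectations gives Definition~\ref{def:gap}. \qed
\end{proof}

\begin{remark}
Only the hash is scored. The same message can therefore carry proofs for polynomially many polynomial-time computations on $x$, under the same budget and with the same utility gap.
\end{remark}

\section{Lower Bounds on the Utility Gap}\label{sec:lower}

In this section $L$ is parity and $\delta=1/\gamma$. We make no hardness assumption, but our attacks have to be efficient.

\begin{theorem}\label{thm:static}
A public one-message rational argument for parity with $C$-bit messages, $q$ queries and static utility gap $\gamma$ has
\[
\gamma\ \ge\ \frac{n^{3/2}}{32\sqrt{q^3C}}.
\]
\end{theorem}

\begin{theorem}\label{thm:adaptive}
A public one-message rational argument for parity with $C$-bit messages, one query and adaptive utility gap $\gamma$ has $\gamma=\Omega\bigl(n^2/(C+\log n)\bigr)$.
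\end{theorem}

Public verification lets an adversary estimate its payment before it sends a message. This turns the average guarantee of Definition~\ref{def:gap} into one that holds almost always.

\begin{lemma}\label{lem:pointwise}
Let a public argument have static (respectively adaptive) utility gap $\gamma$, and let an efficient static (respectively adaptive) adversary output $(x,m)$. For every inverse polynomial $\varepsilon$, except with negligible probability,
\[
\loss(x,m)\ >\ \delta\cdot\mathbf 1[m\text{ is wrong for }x]-\varepsilon .
\]
\end{lemma}

\begin{proof}
Call $\loss(x,m)-\delta\cdot\mathbf 1[m\text{ is wrong}]$ the \emph{excess} of $m$. Modify the adversary as follows. It computes $m(x)$, which tells it whether $m$ is wrong. It then estimates the excess of $m$ to within $\varepsilon/4$ by running the verifier repeatedly. It sends $m$ if the estimate is at most $-\varepsilon/2$, and otherwise sends $m(x)$, whose excess is $0$.

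The estimate fails with negligible probability. When it succeeds, the new excess is at most $0$, and is at most $-\varepsilon$ whenever the old one was. By Definition~\ref{def:gap} the new excess has expectation at least $-\negl$. Hence the old excess is at most $-\varepsilon$ only with negligible probability. \qed
\end{proof}

Write $D_iu(x)=u(x)-u(x^i)$. Both attacks send the honest message of a neighboring input, which is always wrong for parity. Their losses are tied to derivatives of the payment by the identity
\begin{equation}\label{eq:edge}
\loss(x,m(x^i))+\loss(x^i,m(x))\ =\ D_iu_{m(x)}(x)+D_iu_{m(x^i)}(x^i).
\end{equation}
We also use a standard fact. If each of at most $2^C$ random variables $X_m$ satisfies $\E e^{\theta X_m}\le e^{v\theta^2/2}$ for all $\theta\ge0$, then
\begin{equation}\label{eq:max}
\E\max_mX_m\le\sqrt{2vC\ln2}.
\end{equation}

\paragraph{\bf Static inputs.}
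By (\ref{eq:edge}), the derivatives of $u_{m(x)}$ at $x$ must be positive on average. For a fixed message they have mean zero. We show that their sum is concentrated once the few large ones are truncated, so that choosing among $2^C$ messages cannot make it large.

\begin{lemma}\label{lem:conc}
Let $u$ be the expected output of a $q$-query algorithm with outputs in $[0,1]$. Let $\tau>0$, let $\psi(a)=\max(-\tau,\min(a,\tau))$, and let $W_u(x)=\sum_i\psi(D_iu(x))$.
\begin{enumerate}[label=(\alph*)]
\item For every $x$, $\sum_i|D_iu(x)|\le q$.
\item For uniform $x$ and every $\theta\ge0$, $\E e^{\theta W_u(x)}\le\exp(5\tau q^2\theta^2/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider a deterministic algorithm, and let $Q(x)$ be its set of queries on $x$. If $i\notin Q(x)$, then $D_iu(x)=0$ and $Q(x^i)=Q(x)$. This gives (a).

Suppose $i\ne j$ and $D_jD_iu(x)\ne0$. Then $Q(x)$ contains $i$ or $j$, say $i$. Also $j\in Q(x)\cup Q(x^i)$, since otherwise $D_ju(x)=D_ju(x^i)=0$. So there are at most $4q^2$ such ordered pairs. Each contributes at most $2$, and
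\begin{equation}\label{eq:hess}
\sum_{i\ne j}|D_jD_iu(x)|\le8q^2 .
\end{equation}
By the triangle inequality, (a) and (\ref{eq:hess}) hold for randomized algorithms too.

Write $W=W_u$. Since $\psi$ is odd and $1$-Lipschitz, these bounds give
\[
\sum_j|D_jW(x)|\ \le\ 2q+8q^2\ \le\ 10q^2.
\]
Let $f(\theta)=\E e^{\theta W(x)}$. The $i$th term of $W$ changes sign when bit $i$ is flipped. Using $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})/2$ and the symmetry between $x$ and $x^i$,
\begin{align*}
f'(\theta)&=\frac12\sum_i\E\Bigl[\psi(D_iu(x))\bigl(e^{\theta W(x)}-e^{\theta W(x^i)}\bigr)\Bigr]\\
&\le\frac{\tau\theta}2\,\E\Bigl[e^{\theta W(x)}\sum_i|D_iW(x)|\Bigr]\ \le\ 5\tau q^2\theta f(\theta).
\end{align*}
Integrating from $f(0)=1$ gives (b). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:static}]
We may assume $1\le q\le n$. Let $\tau=4q/n$. Choose $x$ and $i$ uniformly and independently of $\crs$, and put
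\[
a=D_iu_{m(x)}(x),\qquad a'=D_iu_{m(x^i)}(x^i).
\]
These two variables have the same distribution. Apply Lemma~\ref{lem:pointwise} with $\varepsilon=\delta/2$ to the adversaries that output $(x,m(x^i))$ and $(x^i,m(x))$. By (\ref{eq:edge}), we have $a+a'\ge\delta$ except with some negligible probability $\eta$.

When $a+a'\ge\delta$, the sum $\psi(a)+\psi(a')$ is nonnegative, because $\psi$ is odd and nondecreasing. It is at least $\delta$ if in addition $|a|,|a'|\le\tau$. By Lemma~\ref{lem:conc}(a), each of $|a|$ and $|a'|$ exceeds $\tau$ with probability at most $1/4$. Hence
\[
2\,\E\psi(a)\ \ge\ \delta\left(\tfrac12-\eta\right)-2\tau\eta\ \ge\ \delta/3 .
\]
Now apply Lemma~\ref{lem:conc}(b) and (\ref{eq:max}) for each value of $\crs$:
\[
\frac{n\delta}6\ \le\ n\,\E\psi(a)\ =\ \E\,W_{u_{m(x)}}(x)\ \le\ \E\max_mW_{u_m}(x)\ \le\ \sqrt{7\tau q^2C}\ =\ \sqrt{\frac{28q^3C}{n}} .
\]
The theorem follows, since $6\sqrt{28}<32$. \qed
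\end{proof}

\begin{remark}\label{rem:coins}
Suppose the verifier is deterministic given $\crs$ and the message. Then $a=a'=0$ with probability at least $1-2q/n$. For $q\le n/3$ this contradicts $a+a'\ge\delta$, whatever the polynomial $\gamma$. So a public sublinear verifier needs coins that the prover cannot foresee.
\end{remark}

\paragraph{\bf Adaptive inputs.}
On uniform inputs the protocol of Figure~\ref{fig:public} has gap about $n^{3/2}$, so a stronger attack must search for a worse distribution. We attach a product distribution to each message, and use local search to find one on which almost all honest messages induce nearly the same distribution.

With one query the payment is affine: $u_m(x)=c_m+\sum_ig_m[i]x_i$. Its values lie in $[0,1]$, so $\|g_m\|_1\le1/2$. Define
\[
\Phi_m=\ln\Bigl(2^{-n}\sum_xe^{nu_m(x)}\Bigr)=nc_m+\sum_i\ln\cosh(ng_m[i])
\]
and
\[
\nu_m(x)=2^{-n}e^{nu_m(x)-\Phi_m}.
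\]
Then $0\le\Phi_m\le n$, and $\nu_m$ is the product distribution whose $i$th bit has mean $\mu_m[i]=\tanh(ng_m[i])$. Call $m$ \emph{stable} if
\[
\Pr_{x\sim\nu_m}\bigl[\Phi_{m(x)}>\Phi_m+3\bigr]\le1/n .
\]

\begin{lemma}\label{lem:stable}
For a public one-query protocol, an efficient algorithm given $\crs$ finds a stable message, except with negligible probability.
\end{lemma}

\begin{proof}
For uniform $x$ we have $c_m=\E[u_m(x)]$ and $g_m[i]=\E[x_iu_m(x)]$. Running the verifier estimates these to any inverse-polynomial accuracy, with negligible failure probability. So we can estimate $\Phi_m$ to within $1/2$, and sample from $\nu_m$ to within total variation distance $1/(2n)$.

Start with any message $m$. Draw $\lambda n$ such samples $x$. If the estimate of some $\Phi_{m(x)}$ exceeds the estimate of $\Phi_m$ by more than $2$, replace $m$ by $m(x)$ and repeat. Otherwise output $m$.

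Each replacement raises $\Phi_m$ by more than $1$, so there are at most $n$ of them. If $m$ is not stable, each sample causes a replacement with probability at least $1/(2n)$. The search then stops at $m$ with probability at most $e^{-\lambda/2}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:adaptive}]
We first note a bound that holds for all one-message arguments for parity, public or not. For uniform $x$ and $i$, (\ref{eq:edge}) and Lemma~\ref{lem:conc}(a) give $\E\loss(x,m(x^i))\le q/n$. Therefore
\begin{equation}\label{eq:trivial}
\delta\le q/n+\negl .
\end{equation}
Here $q=1$, so $n\delta\le2$.

Consider adversaries that find a stable message $m_0$, sample $x$ from $\nu_{m_0}$ to within distance $1/(2n)$, and pick $i$ uniformly. Apply Lemma~\ref{lem:pointwise}, with $\varepsilon=\min(1/n,\delta/2)$, to the three that output $(x,m_0)$, $(x,m(x^i))$ and $(x^i,m(x))$. By averaging, we can fix $\crs$ and a stable $m_0$ such that the following both hold with probability at least $1-1/n$, over $x$ drawn exactly from $\nu_{m_0}$ and uniform $i$:
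\begin{align}
u_{m(x)}(x)&\ \ge\ u_{m_0}(x)-1/n,\label{eq:A}\\
\loss(x,m(x^i))+\loss(x^i,m(x))&\ \ge\ \delta.\label{eq:B}
\end{align}
Abbreviate the subscript $m_0$ to $0$, and let $x\sim\nu_0$ from now on. We bound from both sides the expectation of
\[
Z=\langle x-\mu_0,\ \mu_{m(x)}-\mu_0\rangle .
\]

\noindent{\bf Upper bound.}
By stability and (\ref{eq:A}), we have $\nu_{m(x)}(x)\ge e^{-4}\nu_0(x)$ except with probability $2/n$. Two distributions on $\{-1,1\}$ with means $\mu$ and $\mu'$ have total variation distance $|\mu-\mu'|/2$. Their Hellinger affinity is therefore at most $\sqrt{1-(\mu-\mu')^2/4}\le e^{-(\mu-\mu')^2/8}$. Affinity is multiplicative over coordinates. So for each fixed $m$, Markov's inequality gives
\[
\Pr\bigl[\nu_m(x)\ge e^{-4}\nu_0(x)\bigr]\ \le\ e^2\sum_{x'}\sqrt{\nu_m(x')\nu_0(x')}\ \le\ e^{2-\|\mu_m-\mu_0\|_2^2/8}.
\]
Let $S=8(C+2+\ln n)$, and call $m$ \emph{close} if $\|\mu_m-\mu_0\|_2^2\le S$. A union bound over the other messages shows that $m(x)$ is close except with probability $3/n$.

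For a fixed close $m$, Hoeffding's lemma shows that $\langle x-\mu_0,\mu_m-\mu_0\rangle$ meets the hypothesis of (\ref{eq:max}) with $v=S$. The maximum over close messages is nonnegative, because $m_0$ is close. Since $|Z|\le4n$ always,
\begin{equation}\label{eq:upper}
\E Z\ \le\ \sqrt{2SC}+12\ =\ O(C+\log n).
\end{equation}

\noindent{\bf Lower bound.}
Let $m^+$ and $m^-$ be the honest messages for $x$ with bit $i$ set to $+1$ and to $-1$. Averaging over bit $i$ first gives $\E Z=n\,\E_{x,i}Y$, where
\[
Y=\frac{1-\mu_0[i]^2}{2}\Bigl(\tanh(ng_{m^+}[i])-\tanh(ng_{m^-}[i])\Bigr).
\]
Always $Y\ge-1$. By (\ref{eq:edge}), condition (\ref{eq:B}) says that $g_{m^+}[i]-g_{m^-}[i]\ge\delta/2$, and then $Y\ge0$.

Every $g_m$ has $\ell_1$-norm at most $1/2$. So for each $x$, at least half of the indices $i$ satisfy both $|ng_0[i]|\le2$ and $|ng_{m(x)}[i]|\le2$. Take such an index, and suppose (\ref{eq:B}) holds. Since $m(x)$ is $m^+$ or $m^-$, the interval $[ng_{m^-}[i],ng_{m^+}[i]]$ has an endpoint in $[-2,2]$. As $n\delta/2\le1$, it contains a subinterval of $[-3,3]$ of length $n\delta/2$. Hence $Y\ge\zeta n\delta$, where $\zeta=1/(4\cosh^2(2)\cosh^2(3))$. It follows that
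\[
\E Z\ \ge\ n\Bigl(\bigl(\tfrac12-\tfrac1n\bigr)\zeta n\delta-\tfrac1n\Bigr)\ \ge\ \frac{\zeta n^2\delta}4-1 .
\]
Comparing with (\ref{eq:upper}) gives $n^2\delta=O(C+\log n)$. \qed
\end{proof}

\section{Public versus Secret Verification}\label{sec:secret}

Both lower bounds let the adversary run the verifier. In this section we show that this is essential. A secret key brings the gap down to the limit set by the number of queries alone.

\begin{theorem}\label{thm:secret}
Assume LWE. Every $L\in\mathsf P$ has a one-message rational argument with a single-use secret key and adaptive utility gap $n$. The message length and verification time are $\poly(\lambda)$, and the verifier reads one input bit.

Conversely, with no assumption, every one-message rational argument for parity with $q$ queries and static utility gap $\gamma$ has $\gamma\ge(1-o(1))\,n/q$.
\end{theorem}

\begin{proof}
The converse is (\ref{eq:trivial}).

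For the protocol, we precede the computation of $M$ with $n$ steps that load the input onto a blank tape. Let $v$ be a somewhere-extractable hash value for $n$ one-bit blocks, and define a step circuit $\Gamma_v$ as follows. At time $t\le n$, the witness is a bit $\xi\in\{-1,1\}$ with an opening of $v$ at $t$ to $\xi$, and the step adds $\xi a_t$ to the tape hash. At times $t>n$ the circuit acts as $\Gamma_M$. The start state $\sigma_0$ has tape hash $0$. The true run loads $x$ and then follows $M$. Figure~\ref{fig:secret} gives the protocol.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
The setup picks $i^*\in[n]$ uniformly. The reference string consists of the key of Lemma~\ref{lem:hash}, the key of Lemma~\ref{lem:chain} for $n+T$ steps, and a somewhere-extractable hash key for index $i^*$. The secret key is $i^*$ and the trapdoor of this last key.
\begin{enumerate}[leftmargin=*]
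\item The prover sends $(\sigma^*,v,\pi)$. The honest prover sends the last state of the true run, the hash $v$ of $x$, and a proof for the true run.
\item The verifier pays $1$ if $\Chk(\Gamma_v,\sigma_0,\sigma^*,\pi)$ accepts and the bit extracted from $v$ equals $x_{i^*}$. Otherwise it pays $0$.
\end{enumerate}
\end{minipage}}
\caption{A one-message rational argument with a secret key.}
\label{fig:secret}
\end{figure}

The honest prover is paid $1$, except with negligible probability. Fix an efficient adversary, and define $\Bad$ and $\Fork_t$ as in Lemma~\ref{lem:chain}, with respect to the true run. Let $\Caught$ be the event that $\Bad$ holds and the bit extracted from $v$ is not $x_{i^*}$.

For $t>n$, the event $\Fork_t$ has negligible probability, as in Lemma~\ref{lem:sound}. For $t\le n$, it yields an accepted opening of $v$ at $t$ to a bit other than $x_t$. Up to negligible terms,
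\begin{align*}
\Pr_{\Gen_t}[\Fork_t]\ =\ \Pr_{\Gen_t}[\Fork_t\mid i^*=t]\ &\le\ \Pr_{\Gen_t}[\Caught\mid i^*=t]\\
&=\ \Pr_{\Gen}[\Caught\mid i^*=t].
\end{align*}
The first step holds because the hash key hides $i^*$, and $\Fork_t$ can be tested without the secret key. The second is the extraction property. The third holds because $\Caught$ can be tested without the trapdoor of $\Gen_t$.

Summing over $t$ and applying Lemma~\ref{lem:chain} gives $\Pr[\Bad]\le n\Pr[\Caught]+\negl$. A wrong message either fails $\Chk$ or causes $\Bad$. Failing $\Chk$ and $\Caught$ are disjoint events, and both lead to payment $0$. Therefore
\begin{align*}
\Pr[m\text{ is wrong}]\ &\le\ \Pr[\Chk\text{ fails}]+n\Pr[\Caught]+\negl\\
&\le\ n\,\E[\loss(x,m)]+\negl,
\end{align*}
which is adaptive utility gap $n$. \qed
\end{proof}

\begin{remark}
The secret key above should be used only once, since payments leak information about $i^*$. The verifier of Theorem~\ref{thm:public} has no secret, so one reference string serves any polynomial number of inputs of length $n$.
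\end{remark}

\end{document}
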